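# A √J-BITS-PER-SENSOR LOWER BOUND FOR DISTRIBUTED LMMSE ESTIMATION WITH ARBITRARILY CORRELATED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lower bounds are derived on the communication needed for linear minimum mean-square error (LMMSE) estimation by $J$ sensors, each knowing one observation and its own row of the data covariance matrix. The bounds concern a single snapshot and are worst case over Gaussian models with condition number at most 3. They hold for every topology and for nonlinear, interactive, randomized algorithms. For a field in white noise, closing any fixed fraction of the gap between the local and centralized errors forces the average sensor to transmit $\Omega(\sqrt J)$ bits or receive $\Omega(J)$ bits. For a scalar signal, reproducing the centralized estimate with root mean-square error $\epsilon\le J^{-3}$ forces it to exchange $\Omega(\min\{J,\sqrt{J\ln(1/\epsilon)}\})$ bits. The first bound is attained, up to constants, in broadcast networks of degree $d\ge\sqrt J$ that have a connected dominating set of $O(J/d)$ sensors.

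## 1. INTRODUCTION

In-network estimation is attractive when the effort of a sensor stays small as the network grows. This is possible for observations that are independent given the signal, and for some structured correlations [6]. For arbitrary correlations, Schizas, Giannakis and Ribeiro [14] devised distributed (D-) LMMSE iterations in which each sensor knows only its own rows of the covariance matrix. Their messages have one entry for every observation in the network. It is natural to ask whether a better algorithm, on a better topology, could make the cost per sensor constant or polylogarithmic.

However, the usual lower-bound arguments do not answer this question. Cut-set bounds [3, 7] fall short because, for well-conditioned data, a group of $m$ sensors need only exchange $O(m)$ numbers with the rest per step of a geometrically convergent iteration (Section 5). The quadratic two-party bounds for linear systems [9, 16] concern exact computation with no restriction on conditioning. Multiparty methods such as symmetrization [13, 18] use inputs that one player can vary on its own, whereas every cross-covariance is known to *two* sensors. The same obstacle appears in the node-capacitated clique. There, Augustine et al. [2] expect dense graphs to be expensive but report that existing techniques do not prove it; see also [8].

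Here we show that the cost per sensor must grow polynomially in the worst case. The contributions are: i) a $\sqrt J$ bound for field estimation at constant accuracy; ii) a $\sqrt J$ bound for a scalar signal at inverse-polynomial accuracy; iii) their extension to power-limited Gaussian links; and iv) a matching algorithm for a class of dense broadcast networks. To our knowledge, these are the first polynomial per-sensor bounds for this well-conditioned problem that hold on every topology.

Both proofs discard the messages of a small random set of sensors. This costs little, and the covariance entries it releases hide what the sensors on the other side have said. The argument borrows from the pinning lemma [11], anti-concentration for the Gap-Hamming problem [5, 17], the Cauchy–Schwarz method of [4], and Fourier analysis of random restrictions [12].

Specifically, Section 3 treats field estimation through an entropy argument. Section 4 treats scalar estimation and noisy links. Section 5 gives the matching algorithm and a consequence for the node-capacitated clique.

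## 2. PROBLEM FORMULATION AND PRELIMINARIES

Consider $J=2n$ sensors. The signal $\mathbf s$ and the data $\mathbf x\in\mathbb R^J$ are zero-mean and jointly Gaussian. As in [14], sensor $j$ knows $x_j$, row $j$ of $\mathbf C:=\mathbf C_{xx}$, and $\mathbf C_{sx_j}$. The centralized estimator is
$$\hat{\mathbf s}:=\mathbf C_{sx}\mathbf C^{-1}\mathbf x .\tag{1}$$
We study two scenarios.

**(s1)** The vector $\mathbf x$ is a field $\mathbf s\in\mathbb R^J$ plus independent white noise of variance $1/2$. Sensor $j$ outputs an estimate $\tilde s_j$ of $s_j$ only.

**(s2)** The signal $s$ is a scalar of variance 2, with $\|\mathbf C_{sx}\|\le1$. One designated sensor outputs $\tilde s$.

We assume throughout that:

**(a1)** $\mathbf C$ has unit diagonal and eigenvalues in $[1/2,3/2]$.

**(a2)** Sensors exchange prefix-free binary messages on a data-independent schedule and stop almost surely. Topology, computation and shared randomness are unrestricted.

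Let $t$ and $r$ be the expected numbers of bits transmitted and received per sensor, averaged over sensors and maximized over admissible models. All communication is counted, including any spent learning $\mathbf C$. A broadcast counts once in $t$ and once per listener in $r$. We prove the bounds in a more powerful model.

**Definition 1** *In a hub protocol, a hub knows $\mathbf x$ and the shared randomness, and in (s2) also $\mathbf C_{sx}$. Depending on what it has seen, it sends a bit to a sensor, requests a bit from a sensor, or stops. A sensor's answer depends on its input, the shared randomness, and its history, which is a word over the four letters "sent 0", "sent 1", "received 0" and "received 1". The transcript $\Pi$ records all steps.*

A hub that collects and forwards every message simulates any algorithm obeying (a2), with the same $t$ and $r$.

The hard covariance matrices are
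$$\mathbf C=\mathbf I+\alpha\mathbf W,\qquad \mathbf W:=\begin{bmatrix}\mathbf 0&\mathbf G\\ \mathbf G^T&\mathbf 0\end{bmatrix},\qquad \mathbf G\in\{\pm1\}^{n\times n}.\tag{2}$$
Write $\mathbf x=[\mathbf u^T\ \mathbf y^T]^T$. *Row sensor* $i$ holds $u_i$ and row $i$ of $\mathbf G$. *Column sensor* $j$ holds $y_j$ and column $j$. Once a sensor's other inputs and the shared randomness are fixed, the rows (columns) consistent with its history form a set $\mathcal R_i$ ($\mathcal C_j$). For a fixed hub input, a given transcript occurs exactly when every row lies in its $\mathcal R_i$ and every column in its $\mathcal C_j$.

Entropy $H$ and divergence $D(\cdot\|\cdot)$ are in nats. The *reference law* makes all entries independent, uniform if they are signs and standard normal if they are real. Let $\mathcal D(X|Y)$ be the expected divergence of the conditional law of $X$ from the reference law. We use the following standard facts.

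**(f1)** $\mathcal D(X|Y)\le\mathcal D(X|Y,Z)\le\mathcal D(X|Y)+H(Z)$ for discrete $Z$. Also $\sum_i\mathcal D(X_i|Y)\le\mathcal D(X|Y)$ for disjoint blocks $X_i$ of $X$.

**(f2)** A random $\mathbf g\in\{\pm1\}^n$ can be coupled with a uniform vector at expected Hamming distance at most $\sqrt{n\mathcal D(\mathbf g)/2}$ [10]. A random $\mathbf y\in\mathbb R^n$ can be coupled with a standard normal vector at mean-square distance at most $2\mathcal D(\mathbf y)$ [15].

**(f3)** A uniform $\mathbf G$ has $\|\mathbf G\|\le3\sqrt n$ with probability tending to one [19].

## 3. DISTRIBUTED FIELD ESTIMATION

In (s1) we have $\hat{\mathbf s}=\mathbf x-\frac12\mathbf C^{-1}\mathbf x$, while sensors working alone would output $\mathbf x/2$. The mean-square error of any $\tilde{\mathbf s}$ exceeds the centralized one by $E\|\tilde{\mathbf s}-\hat{\mathbf s}\|^2$. The gain available from cooperation is therefore $\Delta:=E\|\mathbf a\|^2$, where $\mathbf a:=\hat{\mathbf s}-\mathbf x/2$. With $\mathbf A:=\mathbf C-\mathbf I$,
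$$\mathbf a=\tfrac12\mathbf A\mathbf C^{-1}\mathbf x=\tfrac12\mathbf A\mathbf x-\mathbf A\mathbf a,\qquad \tfrac16\operatorname{tr}\mathbf A^2\le\Delta\le\tfrac12\operatorname{tr}\mathbf A^2 .\tag{3}$$

**Proposition 1** *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for all large even $J$. If an algorithm obeying (a2) achieves $E\|\tilde{\mathbf s}-\hat{\mathbf s}\|^2\le(1-\eta)\Delta$ in (s1) for every $\mathbf C$ obeying (a1), then*
$$t\ge c\sqrt J\qquad\text{or}\qquad r\ge cJ .\tag{4}$$

The main step is that a cheap protocol reveals almost nothing about $\mathbf{Gy}$.

**Lemma 1** *Let the law of $(\mathbf G,\mathbf x)$ have divergence $D_0$ from the reference law, with $\mathbf y$ standard normal and independent of $\mathbf G$. Consider a hub protocol in which the sensors transmit $T_s$ bits and receive $T_r$ bits in total, in expectation. Put*
$$\delta:=\frac{1+D_0}{n}+\frac{T_s}{n^{3/2}}+\frac{T_r}{n^2},\qquad Z_k:=\frac{(\mathbf{Gy})_k}{\sqrt n}.$$
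*Let $\phi_k$ be the conditional mean of $Z_k$ given $\mathbf x$, $\Pi$ and the shared randomness. Then $\frac1n\sum_kE\phi_k^2=O(\delta^{1/24})$, with an absolute constant.*

*Proof of Proposition 1.* Fix $\gamma\le1/6$. Draw $\mathbf G$ uniformly subject to $\|\mathbf G\|\le3\sqrt n$, and use (2) with $\alpha=\gamma/\sqrt n$. Then $\|\mathbf A\|\le3\gamma$, so (a1) holds, and $\operatorname{tr}\mathbf A^2=J\gamma^2$. The eigenvalues of $\mathbf A$ come in pairs $\pm\lambda_i$. Hence $-\frac12\ln\det\mathbf C=-\frac12\sum_i\ln(1-\lambda_i^2)\le\gamma^2n$, and (f3) gives $D_0\le1+\gamma^2n$.

From now on, expectations (including $\Delta$) also average over $\mathbf G$. Put $\mathbf b:=\tilde{\mathbf s}-\mathbf x/2$. The hypothesis implies
$$E\|\mathbf b\|^2\le4\Delta,\qquad E[\mathbf a^T\mathbf b]\ge\eta\Delta/2 .$$
Let each sensor also send the hub $b_j$, rounded to a multiple of $\gamma^2$ and coded in unary. This adds $O(1/\gamma)$ bits per sensor on average. By (3), the rounded vector $\mathbf b'$ satisfies $\|\mathbf b-\mathbf b'\|\le2\gamma\sqrt\Delta$, so $E\|\mathbf b'\|^2\le9\Delta$.

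Apply Lemma 1 to $\mathbf{Gy}$ and, by symmetry, to $\mathbf G^T\mathbf u$. The hub's conditional mean of $\mathbf{Ax}$ then has mean-square norm $O(\delta^{1/24})\Delta$. Since the hub knows $\mathbf b'$, (3) and Cauchy–Schwarz yield
$$\frac{\eta\Delta}2\le E[\mathbf a^T(\mathbf b-\mathbf b')]-E[(\mathbf{Aa})^T\mathbf b']+\tfrac12E[(\mathbf{Ax})^T\mathbf b']\le\big(11\gamma+O(\delta^{1/48})\big)\Delta .$$
If (4) fails, then $\delta=O(\gamma^2+c)+o(1)$. This is a contradiction when $\gamma$ and $c$ are small enough in terms of $\eta$. ∎

### 3.1. Resampling the Covariance Matrix

Two auxiliary results are needed for Lemma 1. The first says that hiding a few random entries of a column nearly frees a further entry.

For $\mathcal C\subseteq\{\pm1\}^n$ and $U\subseteq[1,n]$, let $f_U(\mathbf c)$ be the fraction of the vectors agreeing with $\mathbf c$ outside $U$ that lie in $\mathcal C$. For $k\notin U$ we can write
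$$f_U(\mathbf c)=f_{U\cup\{k\}}(\mathbf c)\,(1+\beta c_k).\tag{5}$$
Here $\beta=\beta(\mathcal C,\mathbf c,U,k)\in[-1,1]$ does not depend on the entries of $\mathbf c$ in $U\cup\{k\}$; set $\beta=0$ if $f_{U\cup\{k\}}(\mathbf c)=0$. Let $i_1,\dots,i_q$ be a uniformly random list of distinct indices, put $S_a:=\{i_1,\dots,i_a\}$, and define
$$B(\mathcal C,\mathbf c):=\frac1n\sum_{a=0}^{q-1}\sum_{k\notin S_a}\beta(\mathcal C,\mathbf c,S_a,k)^2 .$$

**Lemma 2** *Fix $\mathcal C$. If $\mathbf c$ is a random element of $\mathcal C$, possibly dependent on the list, then $EB\le18\,\mathcal D(\mathbf c\,|\,i_1,\dots,i_q)$.*

*Proof.* First let $\mathbf c$ be uniform on the whole cube and independent of the list. Put $\beta_a:=\beta(\mathcal C,\mathbf c,S_a,i_{a+1})$ and $X:=\sum_a\beta_a^2$. Iterating (5) gives
$$1_{\mathcal C}(\mathbf c)\le\prod_a(1+\beta_ac_{i_{a+1}})^{1/2}.$$
Fix the list and average over $c_{i_1},c_{i_2},\dots$ in this order. Since $\frac12(\sqrt{1+\beta}+\sqrt{1-\beta})\le e^{-\beta^2/8}$, we obtain $E[1_{\mathcal C}\,e^{X/8}]\le1$.

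Next fix $\mathbf c$. Given $i_1,\dots,i_a$, the index $i_{a+1}$ is uniform outside $S_a$. Moreover, $e^{-z/8}\le1-z/9$ on $[0,1]$. Successive conditioning thus gives $E[e^{B/9-X/8}]\le1$.

By Cauchy–Schwarz, $E[1_{\mathcal C}\,e^{B/18}]\le1$. The claim follows from the variational inequality $E_Pf\le D(P\|Q)+\ln E_Qe^f$, with $f=B/18$ on $\mathcal C$ and $f=-\infty$ elsewhere. ∎

The second result is a variance bound of the Gap-Hamming type [5, 17].

**Lemma 3** *Let $\mathbf g\in\{\pm1\}^n$ and $\mathbf y\in\mathbb R^n$ be independent given $M$, with $\mathcal D(\mathbf g|M)\le\delta_1n$ and $\mathcal D(\mathbf y|M)\le\delta_1n$. Then $E\operatorname{Var}(\mathbf g^T\mathbf y\,|\,M,\mathbf y)\ge(1-6\sqrt{\delta_1})n$.*

*Proof.* Fix $M$, and let $D_g$ and $D_y$ be the two divergences. Put $\boldsymbol\Sigma:=\operatorname{cov}(\mathbf g)$ and $\boldsymbol\Gamma:=E[\mathbf{yy}^T]$. The expected variance is $\operatorname{tr}\boldsymbol{\Sigma\Gamma}$.

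If $E[\mathbf{zz}^T]=\mathbf I$, then $E[\mathbf v^T\mathbf z]\le\operatorname{tr}\big((E[\mathbf{vv}^T])^{1/2}\big)$, by Cauchy–Schwarz in an eigenbasis. Apply this to the couplings in (f2), with $\mathbf v=\mathbf g-E\mathbf g$ and with $\mathbf v=\mathbf y$. We get
$$\operatorname{tr}\boldsymbol\Sigma^{1/2}\ge n-\sqrt{2nD_g},\qquad\|\boldsymbol\Gamma^{1/2}-\mathbf I\|_F^2\le2D_y .$$
As $\|\boldsymbol\Sigma^{1/2}\|_F\le\sqrt n$, it follows that
$$\sqrt{n\operatorname{tr}\boldsymbol{\Sigma\Gamma}}\ge\operatorname{tr}(\boldsymbol\Sigma^{1/2}\boldsymbol\Gamma^{1/2})\ge n-\sqrt{2nD_g}-\sqrt{2nD_y}.$$
Average over $M$, apply Jensen's inequality, and square. ∎

*Proof of Lemma 1.* Each $Z_k$ is standard normal, so we may assume $\delta\le1$ and $n\ge36$. By concavity of $\delta^{1/24}$ we may fix the shared randomness. By martingale convergence we may assume that the protocol has bounded length.

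Put $q:=\lceil\sqrt n\rceil$ and $m:=\lfloor n/4\rfloor$. Let $i_1,\dots,i_q,k_1,\dots,k_m$ be uniformly random distinct rows, and put $S:=S_q$. Let $a_1,\dots,a_m$ be independent and uniform on $\{0,\dots,q-1\}$. Denote these choices by $\Xi$; they are independent of $(\mathbf G,\mathbf x)$.

*Step 1: discarding the messages of $S$.* Let $P_0$ be the law of $(\mathbf G,\mathbf x,\Pi)$. Let $Q$ be its law when $(\mathbf G,\mathbf x)$ has the reference law and the sensors in $S$ answer with fair coins. Each bit sent by $S$ contributes a factor 2 to the likelihood ratio, so
$$E_\Xi D(P_0\|Q)\le D_0+(q/n)T_s\ln2=:D_1=O(\delta n).$$
Under $Q$, given $(\mathbf x,\Pi)$, the matrix $\mathbf G$ is uniform on
$$\mathcal K:=\{\mathbf G:\ \text{row }i\in\mathcal R_i\text{ for all }i\notin S,\ \text{column }j\in\mathcal C_j\text{ for all }j\}.$$

Start from the true $(\mathbf G,\mathbf x,\Pi)$ with $\mathbf G^0:=\mathbf G$. Obtain $\mathbf G^\tau$ from $\mathbf G^{\tau-1}$ by redrawing the rows in $S_{a_\tau}\cup\{k_\tau\}$, uniformly subject to staying in $\mathcal K$. Let $P_\tau$ be the law of $(\mathbf G^\tau,\mathbf x,\Pi)$ given $\Xi$. The redrawing uses the conditional law under $Q$, so the chain rule gives
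$$D(P_{\tau-1}\|Q)=D(P_{\tau-1}\|P_\tau)+D(P_\tau\|Q).$$
Hence the numbers $e_\tau:=E_\Xi D(P_{\tau-1}\|P_\tau)$ sum to at most $D_1$.

Let $\mathbf g_\tau$ be row $k_\tau$ of $\mathbf G^\tau$, and put $d_\tau:=\mathcal D(\mathbf g_\tau|\mathbf x,\Xi)$. This row is never redrawn again, so (f1) gives $\sum_\tau d_\tau\le\mathcal D(\mathbf G^m|\mathbf x,\Xi)\le D_1$. Fix a $\tau$ with
$$e_\tau+d_\tau\le2D_1/m=O(\delta),\tag{6}$$
and abbreviate $k:=k_\tau$, $a:=a_\tau$ and $\mathbf g:=\mathbf g_\tau$.

*Step 2: the columns barely constrain $\mathbf g$.* Let $\mathbf c_j$ be column $j$ of $\mathbf G^{\tau-1}$, and put $\beta_j:=\beta(\mathcal C_j,\mathbf c_j,S_a,k)$. Uniform redrawing cannot decrease entropy. Given $\mathbf x$, the transcript is determined by the sensors' answers, which form a prefix-free code. Therefore
$$\mathcal D(\mathbf G^{\tau-1}|\mathbf x,\Pi,\Xi)\le\mathcal D(\mathbf G|\mathbf x,\Pi)\le D_0+T_s .$$
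Lemma 2, applied conditionally on $(\mathbf x,\Pi)$, and (f1) give $\sum_jEB(\mathcal C_j,\mathbf c_j)\le18(D_0+T_s)$. Given everything before step $\tau$, the pair $(a,k)$ is uniform over at least $qn/2$ possibilities. Thus
$$\frac1n\sum_jE\beta_j^2\le\frac{36(D_0+T_s)}{qn}=O(\delta).\tag{7}$$

*Step 3: a short description of the law of $\mathbf g$.* Condition on $\mathbf x$, $\Pi$, $\Xi$ and the rows not redrawn at step $\tau$. The rows in $S_a$ have no row constraints, so their completions can be counted column by column. By (5), the law of $\mathbf g$ is proportional to
$$1_{\mathcal R_k}(\mathbf g)\prod_j(1+\beta_jg_j)=1_{\mathcal R_k}(\mathbf g)\prod_j\big(1-|\beta_j|+2|\beta_j|\,1\{g_j=\operatorname{sgn}\beta_j\}\big).$$
Given $\mathbf g$, form a set $F$ by including each $j$ with $g_j=\operatorname{sgn}\beta_j$ independently with probability $2|\beta_j|/(1+|\beta_j|)$. Given also $F$ and $\mathbf g_F$, the row $\mathbf g$ is then uniform among the elements of $\mathcal R_k$ with these entries on $F$. This set is determined by
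$$M:=(k,u_k,h_k,F,\mathbf g_F),$$
where $h_k$ is the history of row sensor $k$. Hence $\mathbf g$ is independent of $(\mathbf x,\Pi)$ given $M$.

We have $E|h_k|\le(T_s+T_r)/n$, so $H(h_k)\le(1+E|h_k|)\ln5=O(\delta n)$. By (7), $E|F|=O(\delta^{1/2}n)$. Summing the entropies of the $n$ coordinates gives $H(F,\mathbf g_F)=O(\delta^{1/4}n)$. Also $\mathcal D(\mathbf g|k,u_k)\le d_\tau$ and $\mathcal D(\mathbf y|k,u_k)\le D_0$. By (f1), Lemma 3 applies with $\delta_1=O(\delta^{1/4})$.

*Step 4: returning to the true row.* Put $Z':=\mathbf g^T\mathbf y/\sqrt n$. It is standard normal under the reference law, and $\mathcal D(\mathbf g,\mathbf y)\le d_\tau$. Data processing and (f2) give $EZ'^2\le(1+\sqrt{2d_\tau})^2$. Subtracting the variance bound of Lemma 3, we find
$$E\big(E[Z'|M,\mathbf x,\Pi]\big)^2=O(\delta^{1/8}).$$
With $\psi:=\operatorname{sgn}\phi_k$, it follows that $E[\psi Z']=O(\delta^{1/16})$.

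Row $k$ of $\mathbf G^{\tau-1}$ is still the true row. Thus $\psi Z_k$ and $\psi Z'$ are the same function evaluated under $P_{\tau-1}$ and $P_\tau$. Cauchy–Schwarz, the inequality $\int(\sqrt{dP}-\sqrt{dP'})^2\le D(P\|P')$, and (6) yield
$$|E[\psi Z_k]-E[\psi Z']|\le\sqrt{2(EZ_k^2+EZ'^2)\,e_\tau}=O(\sqrt\delta).$$
So $E|\phi_k|=E[\psi Z_k]=O(\delta^{1/16})$. Since $E\phi_k^4\le3$, Hölder's inequality gives $E\phi_k^2=O(\delta^{1/24})$. As $k$ is a uniform row independent of the run, this is the claim. ∎

## 4. DISTRIBUTED ESTIMATION OF A SCALAR

Proposition 1 involves $J$ outputs. At higher accuracy, a single output at a single sensor is already expensive.

**Proposition 2** *There is $c>0$ such that the following holds for all large even $J$ and all $0<\epsilon\le J^{-3}$. If an algorithm obeying (a2) achieves $E(\tilde s-\hat s)^2\le\epsilon^2$ in (s2) for every model obeying (a1), then*
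$$t+r\ge c\min\{J,\sqrt{J\ln(1/\epsilon)}\}.\tag{8}$$

This rests on the next lemma, where $\mathrm i:=\sqrt{-1}$.

**Lemma 4** *Let $n$ be large and $16\le N\le e^{n/6400}$. Let $\mathbf G$, $\mathbf w$ and $\mathbf y$ be independent, with $\mathbf G$ uniform and $\mathbf w$ uniform on $\{1,\dots,N\}^n$. Let $\mathbf y$ have i.i.d. entries with $|Ee^{2\mathrm ivy_1}|\le1/2$ for $v=1,\dots,N-1$. Row sensor $i$ knows its row and $w_i$, column sensor $j$ knows its column and $y_j$, and the hub knows $\mathbf w$ and $\mathbf y$. Suppose the hub always stops within $T:=10^{-3}n\sqrt{n\ln N}$ steps and outputs a complex $\zeta$ with $|\zeta|\le1$. Then*
$$\big|E[\zeta e^{\mathrm i\mathbf w^T\mathbf{Gy}}]\big|\le1/4 .$$

*Proof.* Fix the shared randomness. Put $\theta:=\sqrt{(\ln N)/n}\le1/80$ and $\rho:=\sqrt{1-\theta}$. Then $T=10^{-3}\theta n^2$ and $\ln N\le\theta n/80$. Let $S$ contain each row independently with probability $\theta$.

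For a function on a cube, let $\mathcal T_\rho$ multiply the Walsh–Fourier coefficient of each set $U$ by $\rho^{|U|}$ [12]. Let $\mathcal A_S$ average over the coordinates in $S$. Norms are $L^2$ norms under the uniform law. We write $\mathcal R_i(h,w_i)$ and $\mathcal C_j(h)$ to show the dependence on a history $h$. Note that $\sum_h8^{-|h|}=2$.

*Step 1: columns are smooth.* The operator $\mathcal A_S$ keeps the coefficient of $U$ with probability $\rho^{2|U|}$ and deletes it otherwise. Hence $E_S\|\mathcal T_{1/\rho}\mathcal A_Sf\|^2=\|f\|^2$. Consequently
$$\Lambda'_j:=\sum_{h,h'}8^{-|h|-|h'|}\big\|\mathcal T_{1/\rho}\mathcal A_S1_{\mathcal C_j(h)\cap\mathcal C_j(h')}\big\|^2$$
has mean at most 4. By Markov's inequality and the arithmetic–geometric mean inequality, $\prod_j\Lambda_j'\le80^n$ except with probability $1/20$.

*Step 2: rows oscillate.* We have $\|\mathcal T_\rho f\|^2=E[f(\mathbf g)\overline{f(\mathbf g')}]$, where $\mathbf g'$ flips each entry of a uniform $\mathbf g$ with probability $\theta/2$. So for a set $\mathcal R$ not depending on $\mathbf y$, and an integer $v$ with $0<|v|<N$,
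$$E_{\mathbf y}\big\|\mathcal T_\rho\big(1_{\mathcal R}(\mathbf g)e^{\mathrm iv\mathbf g^T\mathbf y}\big)\big\|^2\le E\,2^{-\operatorname{dist}(\mathbf g,\mathbf g')}\le e^{-\theta n/4},$$
where $\operatorname{dist}$ is Hamming distance. Define
$$\Lambda_i:=\sum_{w_i\ne w_i'}\sum_{h,h'}8^{-|h|-|h'|}\big\|\mathcal T_\rho\big(1_{\mathcal R_i(h,w_i)\cap\mathcal R_i(h',w_i')}(\mathbf g)\,e^{\mathrm i(w_i-w_i')\mathbf g^T\mathbf y}\big)\big\|^2 .$$
Except with probability $1/20$, every $\Lambda_i$ is at most $80nN^2e^{-\theta n/4}\le e^{-\theta n/5}$.

*Step 3: scripting the sensors in $S$.* Except with probability $1/20$, we have $|S|\le20\theta n\le n/4$. Except with a further probability $1/20$, the histories of the sensors in $S$ have total length at most $\ell:=20\theta T=(n\ln N)/50$. The four exceptional events contribute at most $1/5$ to the expectation.

Fix $(S,\mathbf y)$ outside the first three of them. The number of tuples $\sigma$ of histories for $S$ with total length at most $\ell$ is at most
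$$2^{|S|}8^\ell\le N^{n/16}.\tag{9}$$
For each such $\sigma$, run the protocol with the sensors in $S$ giving the answers recorded in $\sigma$. Let $\zeta_\sigma(\mathbf w,\mathbf G)$ be the output if this run reproduces $\sigma$, and zero otherwise.

The true run produces $\sigma$ exactly when the scripted run reproduces it and each row $i\in S$ lies in $\mathcal R_i(\sigma_i,w_i)$. The latter condition does not involve $w_i$ for $i\notin S$. By Cauchy–Schwarz, the contribution of $\sigma$ therefore has squared modulus at most
$$E_{\mathbf w,\mathbf w'}\Big|E_{\mathbf G}\big[\zeta_\sigma(\mathbf w,\mathbf G)\overline{\zeta_\sigma(\mathbf w',\mathbf G)}\,e^{\mathrm i\mathbf v^T\mathbf{Gy}}\big]\Big|,\qquad\mathbf v:=\mathbf w-\mathbf w'.\tag{10}$$
Here $\mathbf w$ and $\mathbf w'$ agree on $S$ and are independent elsewhere.

*Step 4: bounding (10).* The probability that $\mathbf v$ has fewer than $n/4$ nonzero entries is at most $2^nN^{-n/2}\le N^{-n/4}$. Suppose that it has at least $n/4$.

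Split the inner expectation according to the at most $4^T$ pairs of scripted transcripts. Up to a factor of modulus at most one, each part has the form
$$E\Big[\prod_{i\notin S}f_i(\text{row }i)\prod_jf_j'(\text{column }j)\Big].$$
Here $f_i$ is the indicator of an intersection of two row sets times $e^{\mathrm iv_i\mathbf g^T\mathbf y}$. No row factor involves the rows in $S$, so $f_j'$ can be taken to be $\mathcal A_S$ applied to the indicator of an intersection of two column sets.

Applying $\mathcal T_\rho$ to the first product and $\mathcal T_{1/\rho}$ to the second leaves the expectation unchanged. These operators factor over rows and over columns. Rows with $v_i=0$ have $\|\mathcal T_\rho f_i\|\le1$, and all histories in the two runs have total length at most $2T$. By Cauchy–Schwarz and Steps 1 and 2, each part has modulus at most
$$\prod_{i\notin S}\|\mathcal T_\rho f_i\|\prod_j\|\mathcal T_{1/\rho}f_j'\|\le8^T\,9^n\,e^{-\theta n^2/40}.$$
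The parts sum to at most $32^T9^ne^{-\theta n^2/40}\le e^{-\theta n^2/50}\le N^{-n/4}$.

Thus (10) is at most $2N^{-n/4}$. By (9), all $\sigma$ together contribute at most $\sqrt2N^{-n/16}$, which is below $1/20$ for large $n$. ∎

*Proof of Proposition 2.* It suffices to treat $\epsilon\ge2^{-J}$. Then $N:=\lfloor\epsilon^{-1/10000}\rfloor$ is in the range of Lemma 4. Draw $\mathbf G$ and $\mathbf w$ uniformly, and use (2) with
$$\alpha:=\frac1{Nn^{7/4}},\qquad\mathbf C_{sx}:=\frac{[\mathbf w^T\ \mathbf 0^T]}{N\sqrt n}.$$
This model is admissible. Put $\lambda:=N\sqrt n/\alpha=N^2n^{9/4}$. From $\mathbf C^{-1}=\mathbf I-\alpha\mathbf W+\alpha^2\mathbf W^2\mathbf C^{-1}$ we get
$$\lambda(\mathbf C_{sx}\mathbf x-\tilde s)-\mathbf w^T\mathbf{Gy}=\lambda(\hat s-\tilde s)-n^{-5/4}\mathbf C_{sx}\mathbf W^2\mathbf C^{-1}\mathbf x .\tag{11}$$
The first term on the right has root mean square at most $\lambda\epsilon=o(1)$. Given $\mathbf G$, the second has root mean square at most $\sqrt2n^{-5/4}\|\mathbf G\|^2$. By (f3), (11) tends to zero in probability.

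Let the designated sensor send $\lambda\tilde s$ modulo $2\pi$, rounded to ten bits. The hub uses it to output an approximation $\zeta$ of $e^{-\mathrm i\lambda(\mathbf C_{sx}\mathbf x-\tilde s)}$. If the run would exceed $T$ steps, the hub stops and outputs zero.

Suppose $J(t+r)+10\le T/10$. Then the hub stops early with probability at most $1/10$, so $|E[\zeta e^{\mathrm i\mathbf w^T\mathbf{Gy}}]|\ge0.8$ for large $n$.

Finally, $D(\mathcal N(\mathbf 0,\mathbf C)\|\mathcal N(\mathbf 0,\mathbf I))\le\alpha^2n^2=o(1)$. By Pinsker's inequality, replacing $\mathbf x$ by an independent standard normal vector changes this expectation by $o(1)$. We may then regard $\mathbf u$ as shared randomness. Since $Ee^{2\mathrm ivy_1}=e^{-2v^2}$, this contradicts Lemma 4. Hence $J(t+r)>T/10-10$, which gives (8). ∎

### 4.1. Noisy Links

The bounds extend to the additive-noise links of [14] when the noise is Gaussian and the power is limited.

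**Proposition 3** *Suppose the sensors send $m_0$ real symbols in total, on a fixed schedule, over point-to-point links with independent $\mathcal N(0,\sigma^2)$ noise. Let the average transmit power be at most $\mathrm{SNR}\cdot\sigma^2$ for every admissible model. Then the accuracy in Proposition 1 requires*
$$m_0\ln(2+\mathrm{SNR})=\Omega_\eta(J^{3/2}),$$
*and the accuracy in Proposition 2 requires $m_0\ln(2+\mathrm{SNR})=\Omega(J\min\{J,\sqrt{J\ln(1/\epsilon)}\})$.*

*Proof.* We use dithered quantization with a random step; see [1]. An $\mathcal N(0,\sigma^2)$ variable has the law of $VU$, where $U$ is uniform on $[-\frac12,\frac12]$ and $V/(2\sigma)$ is an independent chi variable with three degrees of freedom. Share a fresh pair $(V,U)$ for each symbol $z$. The sender transmits the integer $\nu$ nearest to $z/V+U$, and the receiver forms $V(\nu-U)$. Given $V$ and the past, the error is uniform on $[-V/2,V/2]$. The link is therefore simulated exactly.

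A prefix-free code for $\nu$ uses $O(1+\ln(1+|z|/\sigma)+\ln(1+\sigma/V))$ bits, and the last term has finite mean. By Jensen's inequality, $t=r=O((m_0/J)\ln(2+\mathrm{SNR}))$. Now apply Propositions 1 and 2. ∎

In particular, take a network of bounded degree with SNR polynomial in $J$. Any replacement for D-LMMSE that reaches either accuracy must have message dimension times number of iterations of order at least $\sqrt J/\ln J$.

## 5. EXAMPLES

We compare the bounds with the quantized Richardson iteration for $\mathbf C^{-1}\mathbf x$,
$$\mathbf z_0=\mathbf x,\qquad\mathbf z_{k+1}=\mathbf x-\mathbf A(\mathbf z_k+\boldsymbol\nu_k).\tag{12}$$
Here $\mathbf z_k+\boldsymbol\nu_k$ is the subtractively dithered quantization of $\mathbf z_k$ with step $h\le1$. Thus $\boldsymbol\nu_k$ is white, independent of the past, and of variance $h^2/12$.

Every cut is cheap for (12). A group of $m$ sensors can send out its $m$ entries. The other sensors know the cross block of $\mathbf A$ by symmetry, and can return the $m$ sums that the group needs. The bounds of Sections 3 and 4 therefore do not come from the traffic across any single cut.

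In dense broadcast networks, Proposition 1 determines the optimal cost.

**Proposition 4** *Fix $\eta\in(0,1)$, and consider a noiseless broadcast network of maximum degree $d$ with a connected dominating set $\mathcal B$. For large even $J$, the least $t$ that achieves the accuracy of Proposition 1 satisfies*
$$\Omega_\eta(\min\{\sqrt J,J/d\})\le t\le O_\eta(|\mathcal B|).$$
*If $d\ge\sqrt J$ and $|\mathcal B|=O(J/d)$, it is $\Theta_\eta(J/d)$.*

*Proof.* The lower bound follows from (4) and $r\le dt$. For the upper bound, run $K$ steps of (12). Each quantized entry is broadcast by its owner and relayed once by each member of $\mathcal B$. Output $\tilde{\mathbf s}=\mathbf x-\mathbf z_K/2$. Since $\mathbf z_0-\mathbf C^{-1}\mathbf x=2\mathbf a$ and $\|\mathbf A\|\le1/2$, (3) gives
$$E\|\tilde{\mathbf s}-\hat{\mathbf s}\|^2\le4^{-K}\Delta+\frac{h^2}{48}\sum_{l\ge1}\operatorname{tr}\mathbf A^{2l}\le\Big(4^{-K}+\frac{h^2}6\Big)\Delta .$$
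Choose $K$ and $h$, depending only on $\eta$, so that the last factor is at most $1-\eta$. As $E\|\mathbf z_k\|^2=O(J)$, a quantized entry takes $O_\eta(1)$ bits on average. ∎

For instance, place the sensors on a square lattice, each hearing all others within $\varrho$ steps in both coordinates, where $J^{1/4}\le\varrho\le\sqrt J$. A sublattice of spacing $\varrho$ serves as $\mathcal B$, and the optimal $t$ is $\Theta_\eta(J/\varrho^2)$. Relaying vectors of full length $J$, as the bridge sensors of [14] do, is thus order-optimal here.

Lemma 4 also applies to the node-capacitated clique [2]. In that model each node knows its neighbors in an input graph, and can send and receive $O(\log n)$ messages of $O(\log n)$ bits per round.

**Proposition 5** *Let the nodes of a $2n$-node input graph hold labels in $\{0,\dots,15\}$. Any algorithm that, with probability at least $2/3$ on every input, gives every node the sum of its neighbors' labels needs $\Omega(\sqrt n/\log^2n)$ rounds in the node-capacitated clique.*

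*Proof.* Join row node $i$ to column node $j$ when $G_{ij}=1$. Give row nodes the label 0 and column nodes independent uniform labels. Let $y_j$ be $\pi/16$ times label $j$, so that $Ee^{2\mathrm ivy_j}=0$ for $v=1,\dots,15$.

A hub simulates one round with $O(n\log^2n)$ bits, addresses included, and collects the sums with $O(n\log n)$ more. From them it computes $\mathbf w^T\mathbf{Gy}$ and achieves correlation at least $1/3$. Lemma 4 with $N=16$ shows that this takes $\Omega(n^{3/2})$ bits. ∎

## 6. CONCLUSIONS

We showed that handling arbitrary correlations from locally known covariance rows has a worst-case cost of order at least $\sqrt J$ bits per sensor, on any topology and even for well-conditioned Gaussian data. This holds at constant accuracy for a field and at inverse-polynomial accuracy for a scalar. The messages of D-LMMSE therefore cannot be made polylogarithmic in size on bounded-degree networks while keeping the iteration count polylogarithmic and the power polynomial.

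The field bound is tight for the dense broadcast networks of Proposition 4. We have not determined whether the exponent $1/2$ is optimal for point-to-point links, or whether the scalar bound persists at constant accuracy. The bounds are asymptotic, and they do not rule out amortizing the cost over many snapshots with the same covariance.

## 7. REFERENCES

[1] E. Agustsson and L. Theis, "Universally Quantized Neural Compression," in *Proc. of NeurIPS*, 2020.

[2] J. Augustine, M. Ghaffari, R. Gmyr, K. Hinnenthal, F. Kuhn, J. Li, and C. Scheideler, "Distributed Computation in Node-Capacitated Networks," in *Proc. of SPAA*, 2019.

[3] O. Ayaso, D. Shah, and M. A. Dahleh, "Information Theoretic Bounds for Distributed Computation over Networks of Point-to-Point Channels," *IEEE Trans. Inf. Theory*, 2010.

[4] L. Babai, N. Nisan, and M. Szegedy, "Multiparty Protocols, Pseudorandom Generators for Logspace, and Time-Space Trade-offs," *J. Comput. Syst. Sci.*, 1992.

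[5] A. Chakrabarti and O. Regev, "An Optimal Lower Bound on the Communication Complexity of Gap-Hamming-Distance," *SIAM J. Comput.*, 2012.

[6] P. Didier et al., "Distributed Multichannel Wiener Filtering for Topology-Unconstrained Wireless Acoustic Sensor Networks," arXiv:2607.05561, 2026.

[7] N. Goela and M. Gastpar, "Reduced-Dimension Linear Transform Coding of Correlated Signals in Networks," arXiv:1202.6299, 2012.

[8] R. Latypov, C. Lenzen, and J. Uitto, "Sublinear Maximal Matching under Node-Congestion," arXiv:2612.29706, 2026.

[9] Z.-Q. Luo and J. N. Tsitsiklis, "On the Communication Complexity of Distributed Algebraic Computation," *J. ACM*, 1993.

[10] K. Marton, "A Simple Proof of the Blowing-Up Lemma," *IEEE Trans. Inf. Theory*, 1986.

[11] A. Montanari, "Estimating Random Variables from Random Sparse Observations," *Eur. Trans. Telecommun.*, 2008.

[12] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

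[13] J. M. Phillips, E. Verbin, and Q. Zhang, "Lower Bounds for Number-in-Hand Multiparty Communication Complexity, Made Easy," in *Proc. of SODA*, 2012.

[14] I. D. Schizas, G. B. Giannakis, and A. Ribeiro, "Distributed MAP and LMMSE Estimation of Random Signals Using Ad Hoc Wireless Sensor Networks with Noisy Links," 2007.

[15] M. Talagrand, "Transportation Cost for Gaussian and Other Product Measures," *Geom. Funct. Anal.*, 1996.

[16] S. S. Vempala, R. Wang, and D. P. Woodruff, "The Communication Complexity of Optimization," in *Proc. of SODA*, 2020.

[17] T. Vidick, "A Concentration Inequality for the Overlap of a Vector on a Large Set, with Application to the Communication Complexity of the Gap-Hamming-Distance Problem," *Chicago J. Theor. Comput. Sci.*, 2012.

[18] D. P. Woodruff and Q. Zhang, "When Distributed Computation Is Communication Expensive," arXiv:1304.4636, 2013.

[19] Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah, "On the Limit of the Largest Eigenvalue of the Large Dimensional Sample Covariance Matrix," *Probab. Theory Relat. Fields*, 1988.
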